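\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}{\operatorname{step}}

\title{Global optimization without over-parameterization:\\ SGD can attain the capacity of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees that gradient methods fit $n$ arbitrary labels with a neural network require at least about $n$ parameters, although deep networks with far fewer parameters can represent the labels. We close this gap. For a fully connected ReLU network of width $w$ above an absolute constant and depth $L$ above a polylogarithmic threshold, we construct a data-independent random initialization from which stochastic gradient descent (SGD) fits any $n=\Theta(w^2L^2\log w)$ separated samples in $O(\log\log n)$ epochs. All weights are trained at one constant learning rate on the hinge, logistic or squared loss. The bound matches the VC dimension up to a constant factor when the width is constant or the depth is polynomial in the width. In particular, $O(\sqrt n)$ parameters suffice. This answers, for a designed initialization, a question of Vardi, Yehudai and Shamir, and removes the logarithmic factor from their existence bound. By the same method, online SGD attains the optimal approximation rate of deep narrow networks for H\"older functions. The construction involves exponentially large scales, and we show that such scales cannot be avoided.
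\end{abstract}

\section{Introduction}

First-order methods routinely drive the non-convex, non-smooth training loss of a deep network to its global minimum. The usual explanation is over-parameterization. When the number $p$ of parameters exceeds the number $n$ of samples, the $n\times n$ neural tangent kernel (NTK) can be positive definite, and a small gradient then forces a small loss \citep{jacot,du,allenzhu}. The required size has been reduced to nearly $n$ \citep{daniely,bombari}. This argument can go no further, because the kernel has rank at most $p$.

\citet{qi} proposed an explanation that treats the samples one at a time. They bound the excess risk in terms of the \emph{local gradient norm}, an average over per-sample gradients, and the \emph{structural matrices}, which are the diagonal blocks of the NTK. Their condition on the size of the model compares $p$ with the output dimension and never with $n$. It therefore suggests that SGD might find global minima far below the kernel barrier. Their analysis does not decide this, since its bound on the local gradient norm has an error floor that accounts for interference between samples.

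Expressive power would allow it. \citet{vardi} showed that $O(\sqrt{n\log n})$ parameters can represent any labeling of $n$ polynomially separated points, while $\Omega(\sqrt n)$ are necessary. Their weights are computed directly from the data. They asked whether gradient descent or SGD can converge to a memorizing solution with significantly fewer than $n$ parameters, and whether their logarithmic factor is needed.

We show that SGD succeeds at the smallest order of size at which a solution is guaranteed to exist. Each of a designated set of weights holds many small integer cells in its digits. The forward pass reads the cells assigned to the current input, and the backward pass writes to one of them. The cells are arranged so that the total interference between samples is bounded over the whole run.

\paragraph{Contributions}
\begin{itemize}
\item We introduce \emph{write-once cascades} and prove that SGD on a network of width $w$ and depth $L$ can simulate a cascade with $\Theta(w^2L^2\log w)$ cells (Theorem~\ref{thm:sim}).
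\item We deduce that SGD fits that many samples, for all labelings and all sample orders (Theorem~\ref{thm:mem}). At constant width this takes $\Theta(\sqrt n)$ parameters. Full-batch gradient descent takes $O(\sqrt{n\log n})$.
\item We prove that online SGD learns every $\alpha$-H\"older function on $[0,1]^d$ to $L^1$ error $O((w^2L^2\log w)^{-\alpha/d})$ (Theorem~\ref{thm:app}). At constant width this is $O(p^{-2\alpha/d})$, the square of the best rate available to any continuous rule for choosing the parameters.
\item We show that training at these sizes in polynomial time forces the learning rate times the largest structural matrix to be exponentially large (Proposition~\ref{prop:nec}).
\end{itemize}

The architecture, the losses and the algorithm are standard. The initialization is not: it is independent of the data, but it is designed, and the learning rate is exponentially small. We make no claim about Gaussian initialization.

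\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:cascade} introduces cascades, Section~\ref{sec:main} states the main results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:back} collects background results, and Appendix~\ref{app:proofs} contains the proofs.

\section{Related Work}\label{sec:related}

\subsection{Over-parameterization}
Gradient methods are known to memorize with nearly linear size under various assumptions on the data and the model \citep{daniely,ge,bresler,bombari}. More recently, \citet{tsipory} used injected noise to keep the NTK well conditioned away from initialization, at a width that is at least linear in $n$. We know of no earlier guarantee for arbitrary labels with a ReLU network of $o(n)$ parameters. \citet{yarotsky24} constructs two-parameter models that learn high-dimensional targets by gradient flow, but these are not neural networks of small size.

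\subsection{Memorization and Approximation Capacity}
Sublinear memorizing networks were constructed by \citet{park} and brought close to optimal size by \citet{vardi}. Some separation of the inputs is necessary \citep{sontag}. These constructions use the bit extraction technique of \citet{bmm}, whose refinement by \citet{bhlm} extracts many bits per layer. We use this technique, together with the projection of the inputs to a line from \citet{park}.

Bit extraction also gives the approximation rate $p^{-2\alpha/d}$ \citep{yarotsky18} and, for general shapes, $(w^2L^2\log w)^{-\alpha/d}$ \citep{shen}. Parameters that depend continuously on the target cannot beat $p^{-\alpha/d}$ \citep{devore}. These are existence results, and they leave open whether training can find the weights.

\subsection{Programming Gradient Descent}
A designed initialization can make gradient descent emulate other algorithms \citep{abbesandon,abbeetal,welper}. From the first two of these works we take the idea of combining circuitry that passes no gradient with memory weights that the gradient writes. Those emulations use networks at least as large as the memory of the emulated algorithm. Here the whole network is only as large as the square root of that memory.

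Our scheme for resolving collisions is an online form of the Bloom filter cascade of \citet{chazelle}. Its tables shrink as in the multilevel hashing of \citet{broder}, and it uses universal hash functions \citep{carter}. That rescaling a ReLU neuron changes the effective learning rates is well known \citep{neyshabur}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $\log$ for the logarithm to base two, $\sigma(z)=\max\{z,0\}$, and $\{z\}$ for the fractional part of $z$. Powers of two include $1$. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise.

\subsection{Basic Setting}

\paragraph{Hypothesis Space.}
The network $\mathcal N(d,w,L)$ is fully connected, with $L$ hidden layers of width $w$:
\[
h^0=x\in\R^d,\qquad z^l=W^l(h^{l-1},1),\qquad h^l=\sigma(z^l)\in\R^w,\qquad f_\theta(x)=z^{L+1}\in\R .
\]
Biases are thus weights of edges that leave a constant node. The vector $\theta$ lists all entries of $W^1,\dots,W^{L+1}$, zero or not, so $p=|\theta|=O(dw+w^2L)$. Derivatives are those computed by the chain rule, with any fixed value $\sigma'(0)\in[0,1]$.

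\paragraph{Empirical Risk.}
A dataset $s=((x_i,y_i))_{i\le n}$ has labels $y_i\in\{-1,1\}$. Its inputs are \emph{$\delta$-separated} if $\|x_i\|_2\le1$ and $\|x_i-x_{i'}\|_2\ge\delta$ for $i\ne i'$. The empirical risk is $\mathcal L(\theta,s)=\frac1n\sum_i\ell(f_\theta(x_i),y_i)$. The hinge, logistic and squared losses are $\sigma(1-yf)$, $\ln(1+e^{-yf})$ and $\frac12(f-y)^2$.

\paragraph{Algorithm.}
SGD with batch size $m$ and learning rate $\eta$ is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\frac{\eta}{m}\sum_{(x,y)\in s_t}\partial_f\ell(f_{\theta_t}(x),y)\,\nabla_\theta f_{\theta_t}(x),
\end{equation}
where $s_t$ is any list of $m$ samples. An \emph{epoch} is a stretch of consecutive steps in which every sample appears at least once. Cyclic order, reshuffling, sampling with replacement and full-batch gradient descent are all included.

\paragraph{Structural Matrix and Local Gradient Norm.}
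For a scalar output, the structural matrix of \citet{qi} is the number $A_x(\theta)=\|\nabla_\theta f_\theta(x)\|_2^2$. The output bias ensures that $A_x\ge1$. The local gradient norm is $\frac1n\sum_i\|\nabla_\theta\ell(f_\theta(x_i),y_i)\|_2^2$.

\section{Extending the Trainable Memory via Write-Once Cascades}\label{sec:cascade}

\subsection{Definitions}

\begin{definition}[Write-once cascade]
A cascade is specified by the following data.
\begin{itemize}
\item An affine map $\kappa:\R^d\to\R^{d_0}$, an integer $b\ge1$ and a tolerance $\tau\in(0,\frac14]$. The set $\mathcal X$ of \emph{admissible inputs} consists of those $x\in[-1,1]^d$ for which every coordinate of $\kappa(x)$ lies in $[0,2^b]$ at distance at least $\tau$ from $\mathbb Z$. The \emph{key} of $x$ is the list $\mathrm{bit}_1(x),\dots,\mathrm{bit}_{d_0b}(x)$ of the binary digits of the integer parts of these coordinates.
\item Table sizes $N_1,\dots,N_J$, which are powers of two, and integers $0\le c_{jk}<N_j$. The \emph{address} of $x$ in table $j$ is
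$\ad_j(x)=\sum_k c_{jk}\,\mathrm{bit}_k(x)\bmod N_j$.
\item Real amplitudes $a_0,\dots,a_J$.
\end{itemize}
A \emph{state} $u$ assigns an integer to each cell of each table. The \emph{level} $j(x)$ is the least $j$ with $u_j[\ad_j(x)]=0$, and that cell is the \emph{active cell} of $x$. If there is no such $j$, then $j(x)=J+1$ and $x$ has no active cell. The output is
\[
F_u(x)=a_0+\sum_{1\le j<j(x)}a_j\sgn u_j[\ad_j(x)].
\]
\end{definition}

\begin{definition}[Write step]
A write step takes $m$ admissible inputs with \emph{signals} $\chi_1,\dots,\chi_m\in\{-1,0,1\}$. It simultaneously adds each signal to the active cell of the corresponding input, if there is one.
\end{definition}

We always start from the zero state. A nonzero cell is never active, so it never changes again. Hence all cells stay in $[-m,m]$ and levels never decrease.

\subsection{Simulation by Gradient Steps}

\begin{theorem}\label{thm:sim}
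Consider a cascade and integers $m,T\ge1$. Suppose that $w\ge Cd_0$ and
\begin{equation}\label{eq:depth}
L\ge C\sum_{j=1}^J\left(\sqrt{\frac{N_j\log(2m)}{w^2\log w}}+d_0b+\log(wN_j)\right),
\end{equation}
and put $\nu=(128\,mTw^L)^{-1}$. There are parameters $\theta_0$ of $\mathcal N(d,w,L)$ and a number $\eta>0$ with the following property. Let $t\le T$, and suppose that for all $k<t$,
\[
\theta_{k+1}=\theta_k+\frac\eta m\sum_{i=1}^m\gamma_{ki}\nabla_\theta f_{\theta_k}(x_{ki}),\qquad
x_{ki}\in\mathcal X,\quad |\gamma_{ki}-\chi_{ki}|\le2\nu,\quad \chi_{ki}\in\{-1,0,1\}.
\]
Let $u^t$ be the state produced by the corresponding $t$ write steps. Then
\[
|f_{\theta_t}-F_{u^t}|\le2\nu\ \text{ on }\mathcal X,\qquad\quad |f_{\theta_t}|\le3+\sum_{j=0}^J|a_j|\ \text{ on }[-1,1]^d .
\]
The number $\eta$ depends on the cascade only through an upper bound on $2^b$, $1/\tau$, the $N_j$, $\sum_j|a_j|$ and the absolute values of the coefficients of $\kappa$.
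\end{theorem}

The proof is in Appendix~\ref{app:sim}. A \emph{word} is a weight $\omega$ whose digits in a base $B=O(m)$ are cells. To read digit $k$, the network repeatedly multiplies one copy of $\omega$ and discards the integer part. At the same time it divides a second copy by the same factors. The first copy ends in a threshold, which passes no gradient. The second copy is added to the output with a small coefficient if the cell is active. The derivative with respect to $\omega$ is then proportional to $B^{-k}$, so a single learning rate changes the correct digit by one, whatever its position. Finally, a rescaling of the neurons makes the motion of all other weights negligible.

\section{Optimization Mechanism below the Kernel Barrier}\label{sec:main}

\subsection{Empirical Risk Minimization at Capacity}

\begin{theorem}\label{thm:mem}
Let $n\ge4$, $d,m,T\ge1$ and $\delta,\varepsilon\in(0,1)$, and let $\ell$ be the hinge, logistic or squared loss. Suppose that $w\ge C$ and
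\begin{equation}\label{eq:mem}
L\ge C\sqrt{\frac{n\log(2m)}{\varepsilon\,w^2\log w}}+C\log^2\frac{wnd}{\delta\varepsilon}.
\end{equation}
There are a learning rate $\eta$ and a distribution of initial parameters $\theta_0$ of $\mathcal N(d,w,L)$, depending only on these quantities, with the following property. For any $\delta$-separated inputs $x_1,\dots,x_n$, with probability at least $1-\varepsilon$ over $\theta_0$, the iterates \eqref{eq:sgd} satisfy the following for all labelings and all batch sequences simultaneously.
\begin{enumerate}
\item At every time $t\le T$ by which $2\lceil\log\log n\rceil$ epochs have been completed, all samples are classified correctly and $\mathcal L(\theta_t,s)\le w^{-L}$.
\item For the hinge loss, the empirical risk and the local gradient norm are exactly zero at such a time, and the iterates remain constant forever afterwards.
\item Up to time $T$, the predicted labels of the $n$ samples change at most $2n$ times in total.
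\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mem}. The prediction is the parity of the level. A misclassified sample fills its active cell and so moves to a higher level. This can disturb other samples at the same address, but the number of samples that reach a given level decays doubly exponentially. Conclusion 3 takes the place of the gradient correlation factor of \citet{qi}. It bounds the interference over the whole run, so no error floor remains.

\begin{corollary}\label{cor:opt}
Take $\varepsilon=0.01$ in Theorem~\ref{thm:mem}.
\begin{enumerate}
\item At constant width, SGD with batch size one fits any $n$ samples with $\delta$-separated inputs using $O(d+\sqrt n+\log^2(nd/\delta))$ parameters. For full-batch gradient descent, $\sqrt n$ is replaced by $\sqrt{n\log n}$.
\item If $w\ge C$ and $L\ge C\log^2(wd/\delta)$, then SGD with batch size one fits any $n\le c\,w^2L^2\log w$ such samples.
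\item Conversely, let $\delta\le1/n$. If $\mathcal N(d,w,L)$ can represent all labelings of every $\delta$-separated set of $n$ inputs, then $n\le Cw^2L^2\min\{w,\log(wL)\}$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Conclusions 2 and 3 agree up to a constant factor when $w=O(1)$ or $L\le w^{O(1)}$. For these shapes, with $1/\delta$ polynomial in $n$, three tasks therefore have the same capacity: shattering one well-chosen set, representing the labels of every separated set, and finding such a representation by SGD.

\subsection{Population Risk Minimization at the Optimal Rate}

Let $\mathcal G_{d,\alpha}$ be the set of functions $g:[0,1]^d\to[-1,1]$ with $|g(x)-g(x')|\le\|x-x'\|_\infty^\alpha$. \emph{Online SGD} means \eqref{eq:sgd} with $m=1$, independent uniform inputs $x_t\in[0,1]^d$, labels $g(x_t)$ and the loss $|f-y|$. At $f=y$ either one-sided derivative of the loss may be used.

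\begin{theorem}\label{thm:app}
For every $d\ge1$ and $\alpha\in(0,1]$ there is $C=C(d,\alpha)$ such that the following holds. Let $w\ge C$, $L\ge C\log^2w$, $\varepsilon\in(0,1)$ and $N=w^2L^2\log w$. There are a deterministic initialization of $\mathcal N(d,w,L)$, a learning rate and a time $T\le CN\log(N/\varepsilon)$ such that, with probability at least $1-\varepsilon$, online SGD satisfies
\[
\|f_{\theta_T}-g\|_{L^1([0,1]^d)}\le CN^{-\alpha/d}\qquad\text{for every }g\in\mathcal G_{d,\alpha}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:app}. This is the rate that \citet{shen} obtain with freely chosen weights. At constant width it equals $p^{-2\alpha/d}$, which no choice of weights can improve \citep{yarotsky18,siegel}.

\subsection{Necessity of Large Structural Matrices}

The networks above are extremely sensitive to some perturbations of their parameters. A packing argument shows that this holds for any construction.

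\begin{proposition}\label{prop:nec}
Fix inputs $x_1,\dots,x_n$, an initialization, a learning rate $\eta$ and a loss with $|\partial_f\ell|\le1$. Suppose that for each labeling some run of \eqref{eq:sgd} of at most $T$ steps ends with $y_if_\theta(x_i)\ge1$ for all $i$. Let $\Theta$ be an open convex set containing all these iterates, and let $\lambda=\sup_{\theta\in\Theta}\max_iA_{x_i}(\theta)$. Then
\[
n\le p\log(1+\eta T\lambda).
\]
\end{proposition}

The proof is in Appendix~\ref{app:nec}. Under the customary step size restriction $\eta\lambda=O(1)$, polynomial training time therefore requires $p=\Omega(n/\log n)$. At $p=O(\sqrt n)$ one must have $\eta T\lambda\ge2^{\Omega(\sqrt n)}$.

\begin{remark}
In our construction, $1/\eta$ and the entries of $\theta_0$ are at most $V^{O(L)}\nu^{-O(1)}$ in absolute value. Here $V$ bounds $w,d,m$ and the quantities listed at the end of Theorem~\ref{thm:sim}.
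\end{remark}

\section{Conclusion}\label{sec:conclusion}

Over-parameterization is not necessary for SGD to find global minima. From a suitable data-independent initialization, SGD trains fully connected ReLU networks up to their representational limit, both for memorization and for approximation. At constant width this happens although the NTK has rank $O(\sqrt n)$ for fixed $d$. The regime suggested by the sample-wise view of \citet{qi} thus exists, and by Proposition~\ref{prop:nec} it lies outside the usual step size conditions.

Our results show what SGD is capable of. They do not describe typical training. Whether $o(n)$ parameters can suffice from a standard Gaussian initialization remains open.

\appendix

\section{Mathematical Background}\label{app:back}

\subsection{VC Dimension}

\begin{lemma}[\citealp{goldberg,bhlm}]\label{lem:vc}
The signs of a ReLU network with $p$ parameters, $U$ neurons and $L$ layers form a class of VC dimension at most $C\min\{pU,\ pL\log p\}$.
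\end{lemma}

\subsection{Rescaling}

\begin{lemma}\label{lem:scale}
Give each hidden neuron $v$ a scale $\lambda_v>0$, and give scale $1$ to the inputs, the constant nodes and the output. For an edge $e$ from $v$ to $v'$, put $c_e=\lambda_{v'}/\lambda_v$ and $\theta_e=c_e\vartheta_e$. Then $f_\theta=f_\vartheta$. A gradient step on $\theta$ with learning rate $\eta$ is a gradient step on $\vartheta$ in which coordinate $e$ has learning rate $\eta/c_e^2$.
\end{lemma}

\begin{proof}
By induction over the layers, the pre-activation of $v$ under $\theta$ is $\lambda_v$ times its pre-activation under $\vartheta$. The values of $\sigma'$ are therefore the same, and the chain rule gives $\partial f/\partial\theta_e=c_e^{-1}\partial f/\partial\vartheta_e$. Divide the update of $\theta_e$ by $c_e$.
\end{proof}

\subsection{Stability of Gradients}

Fix a set $\mathcal M$ of parameters. Call a pair $(\vartheta,x)$ \emph{regular} if every hidden pre-activation either has absolute value at least $\frac12$ or has zero derivative with respect to every parameter in $\mathcal M$.

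\begin{lemma}\label{lem:stab}
Let $\|\vartheta\|_\infty\le V$, $R=(w+d+1)(V+1)$ and $\Lambda=(L+1)R^{L+1}$. Suppose that $\|\vartheta'-\vartheta\|_\infty\le\zeta\le1/(4\Lambda)$ and $x\in[-1,1]^d$. Then
\[
|f_{\vartheta'}(x)-f_\vartheta(x)|\le\Lambda\zeta,\qquad \|\nabla f_{\vartheta'}(x)\|_\infty\le\Lambda .
\]
If $(\vartheta,x)$ is regular, then also $|\partial_ef_{\vartheta'}(x)-\partial_ef_\vartheta(x)|\le\Lambda\zeta$ for all $e\in\mathcal M$.
\end{lemma}

\begin{proof}
In both networks $\|z^l\|_\infty\le R^l$. The largest difference $\Delta_l$ between their pre-activations in layer $l$ satisfies $\Delta_l\le R\Delta_{l-1}+R^l\zeta$ with $\Delta_0=0$. Hence $\Delta_l\le lR^l\zeta\le\Lambda\zeta\le\frac14$.

Let a dot denote the derivative with respect to an entry of $W^{l_0}$. The only possibly nonzero entry of $\dot z^{l_0}$ is an entry of $(h^{l_0-1},1)$. For $l>l_0$ we have $\dot z^l=W^l(\sigma'(z^{l-1})\dot z^{l-1},0)$, with the product taken entrywise. Thus $\|\dot z^l\|_\infty\le R^l$ in both networks.

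Now let the parameter lie in $\mathcal M$ and let $(\vartheta,x)$ be regular. At each neuron, either $\sigma'(z)$ is the same in both networks, or $\dot z=0$ under $\vartheta$. In both cases the two values of $\sigma'(z)\dot z$ differ by no more than the two values of $\dot z$. The largest difference $\dot\Delta_l$ between the derivatives therefore satisfies $\dot\Delta_{l_0}\le\Delta_{l_0-1}$ and $\dot\Delta_l\le R\dot\Delta_{l-1}+R^l\zeta$. It follows that $\dot\Delta_l\le lR^l\zeta$.
\end{proof}

\section{Appendix for Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

We first describe the encoding, then build a template network with the required derivatives, and finally rescale it.

\paragraph{Layout.}
The template will use at most $C_1(q+d_0)$ neurons per layer, where $C_1$ is an absolute constant and $q$ is a power of two. Take $q$ as large as possible with $C_1q\le w/2$. If $C$ is large, the template has width at most $w$, $q\ge2$, and $q^2\log q\ge c\,w^2\log w$. Let $B=2^\beta$ be the power of two with $8m\le B<16m$.

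For a table of size $N$, let $K$ be the least power of two with $K^2\ge N\beta/(q^2\log q)$, and let $P=\max\{1,N/(Kq^2)\}$. Then $P$ is a power of two, and
\begin{equation}\label{eq:layout}
Kq^2P\ge N,\qquad \beta(P-1)\le K\log q,\qquad K\le1+C_2\sqrt{\frac{N\log(2m)}{w^2\log w}}
\end{equation}
for an absolute constant $C_2$. The table is stored in $Kq^2$ words $\omega_{i_1i_2i_3}$, where $0\le i_1<K$ and $0\le i_2,i_3<q$. Each word has $P$ positions. Splitting the binary expansion of an address into four groups of bits gives a word index $(I_1,I_2,I_3)$ and a position $k\in\{1,\dots,P\}$. Unused positions are treated as zero cells. Let $\mathcal M$ be the set of all words of all tables.

\paragraph{Encoding.}
A word \emph{encodes} integers $u_1,\dots,u_P\in[-m,m]$ with error $\xi$ if
\begin{equation}\label{eq:enc}
\omega=\sum_{k=1}^P\Big(\frac B2+u_k\Big)B^{-k}+\frac12B^{-P}+\xi,\qquad|\xi|\le\frac18B^{-P}.
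\end{equation}
Put $\rho_k=B^k\omega-\sum_{i\le k}(B/2+u_i)B^{k-i}$. Then $\rho_P\in[\frac38,\frac58]$ and
\begin{equation}\label{eq:digit}
B\rho_{k-1}-B/2=u_k+\rho_k .
\end{equation}
Since $B\ge8m$, backward induction gives $\rho_k\in[\frac14,\frac34]$ for $0\le k\le P$. Hence $\rho_k=\{B^k\omega\}$ and $\omega=\rho_0\in[\frac14,\frac34]$. For an integer $0\le i\le\beta P$, the number $B^{\lceil i/\beta\rceil}\omega$ is $2^i\omega$ times a positive integer that is at most $B$. Therefore
\begin{equation}\label{eq:margin}
\operatorname{dist}(2^i\omega,\mathbb Z)\ge\frac1{4B}\qquad(0\le i\le\beta P).
\end{equation}

\begin{lemma}[Template]\label{lem:temp}
The words can be placed on edges of $\mathcal N(d,w,L)$, and the remaining parameters can be fixed, so that the following holds. Suppose that the words encode a state $u$, and let $\vartheta$ be the resulting parameter vector.
\begin{enumerate}
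\item For $x\in\mathcal X$, the pair $(\vartheta,x)$ is regular and $|f_\vartheta(x)-F_u(x)|\le\nu$.
\item For $x\in\mathcal X$, if the active cell of $x$ is at position $k$ of the word $\omega$, then $\partial f_\vartheta(x)/\partial\omega=\nu B^{1-k}$. The derivative with respect to any word not containing an active cell of $x$ is zero.
\item For every $x$, $|f_\vartheta(x)|\le A:=2+\sum_j|a_j|$.
\item There are two disjoint sets of hidden neurons, the \emph{selectors} and the \emph{readers}, such that $\mathcal M$ is exactly the set of edges from a selector to a reader.
\end{enumerate}
Moreover, $\|\vartheta\|_\infty\le V$, where $V$ is polynomial in $w,d,m$ and the bound in the last sentence of Theorem~\ref{thm:sim}.
\end{lemma}

\begin{proof}
We describe the network as a program. A \emph{register} is an affine function of the outputs of the current layer, so affine operations cost no depth. A register is \emph{digital} if its derivatives with respect to all words vanish. We use three one-layer operations.
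\begin{itemize}
\item \emph{Carry.} If $|v|\le V_0$, then $v=\sigma(v+V_0+1)-V_0-1$. Registers that are needed later are passed on in this way.
\item \emph{Threshold.} Put $\step_\mu(v)=\sigma(v/\mu+\frac12)-\sigma(v/\mu-\frac12)$. If $|v|\ge\mu$, this equals $\mathbf 1[v>0]$ and is digital.
\item \emph{Gate.} If $g\in\{0,1\}$ is digital and $|v|\le1$, then $gv=\sigma(v+4g-2)-2g$. The derivative of this expression with respect to a word is $g$ times that of $v$.
\end{itemize}
Under the stated conditions, every pre-activation in these operations has absolute value at least $\frac12$. Comparisons of integers are thresholds with $\mu=\frac12$. Any neuron whose input is a digital register also meets the regularity requirement.

The program computes $\kappa(x)$ and keeps it throughout. It sets an output register $f=a_0$ and a flag $G=1$. For $j=1,\dots,J$ it then performs the following four stages, with the values of $K$ and $P$ that belong to table $j$.

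\emph{Stage 1: address.} For a copy $v$ of each coordinate of $\kappa(x)$, and for $i=b-1,\dots,0$, compute the bit $\step_\tau(v-2^i)$ and subtract $2^i$ times this bit from $v$. The register $v$ stays at distance at least $\tau$ from $\mathbb Z$, so the thresholds are valid. After each bit, add the bit times its coefficient to a running sum, and subtract $N_j$ if the sum is at least $N_j$. This yields $\ad_j(x)$. Extracting the bits of $\ad_j(x)+\frac12$ in the same way yields $I_1,I_2,I_3$ and $k$. All these registers are digital. The stage takes $O(d_0b+\log N_j)$ layers.

\emph{Stage 2: lookup.} Set $\rho=0$. For each $i_1=0,\dots,K-1$ in turn, use two consecutive layers to form $q$ selectors and $q$ readers,
\[
\phi_{i_2}=\sigma\big(1-|I_1-i_1|-|I_2-i_2|\big),\qquad
\psi_{i_3}=\sigma\Big(1+\sum_{i_2}\omega_{i_1i_2i_3}\phi_{i_2}\Big),
\]
where $|v|=\sigma(v)+\sigma(-v)$ is computed one layer earlier. Then use gates to add $\sum_{i_3}\mathbf 1[I_3=i_3](\psi_{i_3}-1)$ to $\rho$.

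The selectors have digital inputs, and the readers have pre-activations at least $1$. At the end, $\rho$ equals the addressed word $\omega=\omega_{I_1I_2I_3}$. Its derivative is $1$ with respect to that word and $0$ with respect to all others. The stage takes $O(K)$ layers. Different rounds use different layers, which gives Conclusion 4.

\emph{Stage 3: shift.} Set $\pi=\rho$ and $D=\beta(k-1)$. Perform the following update $K$ times with $Q=q$, and then $\log q$ times with $Q=2$:
\begin{align*}
g&\leftarrow\mathbf 1[D\ge\log Q], & \rho&\leftarrow\rho+(Q-1)g\rho-\sum_{i=1}^{Q-1}\step_{1/(4B)}(Qg\rho-i),\\
D&\leftarrow D-g\log Q, & \pi&\leftarrow\pi-(1-1/Q)\,g\pi .
\end{align*}
If $g=0$, the threshold arguments are at most $-1$, and nothing changes. If $g=1$ and $\rho=\{2^{i'}\omega\}$, then $Q\rho\in(0,Q)$ is congruent to $2^{i'}Q\omega$ modulo $1$. The total shift never exceeds $\beta(k-1)$, so \eqref{eq:margin} shows that the thresholds are valid, and their sum is $\lfloor Q\rho\rfloor$. Thus $\rho$ becomes $\{Q\rho\}$ and $\pi$ becomes $\pi/Q$.

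By \eqref{eq:layout}, $D<\log q$ after the first $K$ rounds, and so $D=0$ at the end. At that point $\rho=\rho_{k-1}$ and $\pi=B^{1-k}\omega$. The derivative of $\pi$ is $B^{1-k}$ with respect to $\omega$ and $0$ with respect to all other words. The stage takes $O(K+\log q)$ layers.

\emph{Stage 4: output.} Let $v=B\rho-B/2$. By \eqref{eq:digit}, $v$ exceeds the value of the addressed cell by a number in $[\frac14,\frac34]$. Hence $g_0=\step_{1/4}(v)$ and $g_1=\step_{1/4}(v-1)$ are valid thresholds. The sign of the cell is $g_0+g_1-1$, and $g_0-g_1$ indicates whether the cell is zero. Using gates, compute in this order
\[
G'=G(g_0-g_1),\qquad f\leftarrow f+a_jG(g_0+g_1-1)+\nu G'\pi,\qquad G\leftarrow G-G'.
\]
Here $G'=1$ exactly when $j=j(x)$, and $\nu G'\pi$ is the only added term that need not be digital.

After the last table, $f=F_u(x)+\nu B^{1-k}\omega$, where $\omega$ and $k$ refer to the active cell. If there is no active cell, the second term is absent. The network outputs $\sigma(f+A)-\sigma(f-A)-A$, which gives Conclusion 3. On $\mathcal X$ we have $|f|\le A-1$, so this last operation changes neither the value nor the derivatives, and its pre-activations have absolute value at least $1$. This proves Conclusions 1 and 2.

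Each layer uses $O(q+d_0)$ neurons. By \eqref{eq:depth} and \eqref{eq:layout}, the depth is at most $L$. Spare layers, placed before the last operation, carry $f$. Spare neurons receive zero weights, so their pre-activations are digital. All registers are polynomially bounded on $\mathcal X$, and each weight is a sum of $O(q)$ products of boundedly many of the constants above. This gives the bound $V$.
\end{proof}

\paragraph{Initialization and learning rate.}
Let $\vartheta_0$ be the template whose words encode the zero state without error. Let $\Lambda$ be as in Lemma~\ref{lem:stab}, and put $\Gamma=\Lambda/\nu^2$. Apply Lemma~\ref{lem:scale} with scale $\Gamma$ for the selectors, $1/\Gamma$ for the readers and $1$ for all other neurons. Call the result $\theta_0$, and set
\[
\eta=\frac{m}{\nu B\,\Gamma^4}.
\]
By Conclusion 4 of Lemma~\ref{lem:temp}, words have $c_e=\Gamma^{-2}$, and all other edges have $c_e\ge\Gamma^{-1}$. In the coordinates $\vartheta$, the words therefore have learning rate $m/(\nu B)$. All other parameters have learning rate at most $m/(\nu B\Gamma^2)\le1/(8\nu\Gamma^2)$.

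\paragraph{Induction.}
Let $\vartheta_t$ be the iterates in these coordinates. Let $\bar\vartheta_t$ have the same words as $\vartheta_t$ and the template values elsewhere. We claim that
\begin{itemize}
\item[(a)] the words of $\vartheta_t$ encode $u^t$ with errors at most $t\nu$ in absolute value;
\item[(b)] $\|\vartheta_t-\bar\vartheta_t\|_\infty\le t\nu^2/(T\Lambda)$.
\end{itemize}
For every table, \eqref{eq:layout} gives $B^P\le Bq^K\le16mw^L$. Hence $T\nu\le B^{-P}/8$, and the errors in (a) are within the tolerance of \eqref{eq:enc}.

Both claims hold at $t=0$. Suppose that they hold at time $t$. Lemma~\ref{lem:temp} applies to $\bar\vartheta_t$, and Lemma~\ref{lem:stab} applies with $\Lambda\zeta=\nu^2$. Together they give the two inequalities of the theorem at time $t$.

Consider one further step. A sample $x$ with coefficient $\gamma$ and signal $\chi$ changes a word $\omega$ by $(\nu B)^{-1}\gamma\,\partial_\omega f_{\vartheta_t}(x)$. Compare this with $(\nu B)^{-1}\chi\,\partial_\omega f_{\bar\vartheta_t}(x)$. The latter equals $\chi B^{-k}$ if $\omega$ holds the active cell of $x$ at position $k$, and is zero otherwise. This is exactly the change that the write step requires in \eqref{eq:enc}. Since $|\gamma|\le2$ and $|\partial_\omega f_{\bar\vartheta_t}(x)|\le\nu$, the two changes differ by at most
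\[
\frac{2\nu^2+2\nu\cdot\nu}{\nu B}=\frac{4\nu}{B}.
\]
Summing over the batch gives at most $4m\nu/B\le\nu$, so (a) holds at time $t+1$.

Every other parameter moves by at most
\[
\frac{2\Lambda}{8\nu\Gamma^2}=\frac{\nu^3}{4\Lambda}\le\frac{\nu^2}{T\Lambda},
\]
so (b) holds at time $t+1$ as well. \qed

\subsection{Proof of Theorem~\ref{thm:mem}}\label{app:mem}

\paragraph{Keys.}
Let $v$ be uniform on the unit sphere of $\R^d$, and let $\xi$ be uniform on $[0,1]$ and independent of $v$. Take $d_0=1$ and
\[
S=\frac{2n^2\sqrt d}{\delta\varepsilon},\qquad\kappa(x)=S(\langle v,x\rangle+1)+\xi,\qquad b=\lceil\log(2S+2)\rceil,\qquad\tau=\frac{\varepsilon}{8n}.
\]
For a unit vector $v'$ we have the standard bound $\Pr(|\langle v,v'\rangle|\le a)\le a\sqrt d$. Hence the probability that two of the numbers $\kappa(x_i)$ are within distance $1$ is at most $\frac{n^2}{2}\cdot\frac{\sqrt d}{S\delta}=\varepsilon/4$. The probability that one of them is within $\tau$ of an integer is at most $2\tau n=\varepsilon/4$. We condition on values of $v$ and $\xi$ for which neither event occurs. All inputs are then admissible and have distinct keys.

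\paragraph{Tables.}
Let $H=\lceil\log\log n\rceil$ and $J=2H$. For $r=1,\dots,H$, tables $2r-1$ and $2r$ have the same size and the same address map. The size $N_{2r}$ is the least power of two that is at least $256\,n4^{-r}/\varepsilon$. The coefficients of the map are independent and uniform modulo $N_{2r}$, independently for each $r$. Two distinct keys differ in some bit, so they receive the same address with probability $1/N_{2r}$.

We have $\sum_j\sqrt{N_j}=O(\sqrt{n/\varepsilon})$. The remaining terms of \eqref{eq:depth} sum to $O(\log^2(wnd/(\delta\varepsilon)))$. Thus \eqref{eq:mem} implies \eqref{eq:depth}.

Let $\mathcal T_1=\{1,\dots,n\}$. Let $\mathcal T_{r+1}$ consist of those members of $\mathcal T_r$ that share their address in table $2r$ with another member of $\mathcal T_r$. These sets do not depend on the labels or the batches. Put
\[
n_r=16\,n\,8^{-r}\,2^{-2^{r-1}}.
\]
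Then $n_1=n$, $n_r^2/n_{r+1}=128\,n\,8^{-r}$, and $n_{H+1}\le2\cdot8^{-H}<1$. Given the first $r-1$ address maps, the expectation of $|\mathcal T_{r+1}|$ is at most $|\mathcal T_r|^2/N_{2r}$. By Markov's inequality,
\[
\Pr\big(|\mathcal T_r|\le n_r,\ |\mathcal T_{r+1}|>n_{r+1}\big)\le\frac{n_r^2}{N_{2r}\,n_{r+1}}\le\varepsilon2^{-r-1}.
\]
With total probability at least $1-\varepsilon$, we therefore have $|\mathcal T_r|\le n_r$ for all $r\le H+1$. In particular $\mathcal T_{H+1}$ is empty. The rest of the proof is deterministic.

\paragraph{Dynamics of the cascade.}
For a number $M\ge1$, take $a_0=-M$ and $a_j=2M$ for $j\ge1$. Give the sample $(x,y)$ the signal $\chi=y$ if $yF_u(x)<0$, and the signal $0$ otherwise.

By induction on time, odd tables have nonnegative entries and even tables have nonpositive entries. Indeed, this property gives $F_u(x)=(-1)^{j(x)}M$, so only samples with label $(-1)^{j+1}$ write to table $j$. In particular, simultaneous writes never cancel.

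We claim that at all times
\begin{equation}\label{eq:level}
j(x_i)>2r\quad\Longrightarrow\quad i\in\mathcal T_{r+1}\qquad(0\le r\le H).
\end{equation}
This is trivial for $r=0$. Assume it for $r-1$, and let $j(x_i)>2r$. Then $i\in\mathcal T_r$, and the cells of $x_i$ in tables $2r-1$ and $2r$ have both been written. The writers had levels $2r-1$ and $2r$ at the times of writing, so they belong to $\mathcal T_r$. They have the same address as $x_i$. Their labels are opposite, so one of them is not $i$. Hence $i\in\mathcal T_{r+1}$, which proves \eqref{eq:level}. Since $\mathcal T_{H+1}$ is empty, all levels are at most $J$.

Next we show by induction on $k\le J$ that, from the end of epoch $k$ onwards, no misclassified sample has level at most $k$. This is vacuous for $k=0$. If it holds for $k-1$, then tables $1,\dots,k-1$ no longer change, so the set of samples with level at least $k$ is fixed. Consider a member of this set with label $(-1)^{k+1}$. When it is visited in epoch $k$, its cell in table $k$ is either already nonzero or becomes nonzero. From then on its level exceeds $k$. The other members of the set are classified correctly whenever their level is $k$. This completes the induction. After $J$ epochs, $F_u(x_i)=My_i$ for all $i$.

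Finally, a prediction changes only when the corresponding level increases. By \eqref{eq:level}, $j(x_i)$ is at most twice the number of sets $\mathcal T_r$ that contain $i$. Since $n_{r+1}\le n_r/8$, the total number of changes is at most
\[
\sum_i\big(j(x_i)-1\big)\le2\sum_rn_r-n\le\tfrac{16}{7}n-n\le2n.
\]

\paragraph{SGD produces these signals.}
Let $\nu$ be as in Theorem~\ref{thm:sim}; it does not depend on $M$. Suppose that $|f-F_u(x)|\le2\nu$, where $F_u(x)=\pm M$.
\begin{itemize}
\item For the hinge loss, take $M=2$. Then $\gamma=-\partial_f\ell$ equals $\chi$.
\item For the logistic loss, take $M=\ln(2/\nu)$. Then $\gamma=-\partial_f\ell=y/(1+e^{yf})$ satisfies $|\gamma-\chi|\le e^{-|f|}\le\nu$.
\item For the squared loss, take $M=1$. Then $\gamma=-\frac12\partial_f\ell=(y-f)/2$ satisfies $|\gamma-\chi|\le\nu$.
\end{itemize}
Take $\theta_0$ and $\eta$ from Theorem~\ref{thm:sim}, and halve $\eta$ for the squared loss. The data of the cascade have deterministic bounds, so $\eta$ is not random.

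By induction on $t\le T$, the iterates \eqref{eq:sgd} satisfy the hypothesis of Theorem~\ref{thm:sim} with the signals above, and $|f_{\theta_t}(x_i)-F_{u^t}(x_i)|\le2\nu$ for all $i$. The network and the cascade thus predict the same labels, which gives Conclusion 3.

After $J$ epochs, each sample has hinge loss $0$, logistic loss at most $\nu$, or squared loss at most $2\nu^2$, according to the loss in use. This gives Conclusion 1. For the hinge loss, all margins are at least $2-2\nu>1$, so all per-sample gradients vanish. This gives Conclusion 2. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:cor}

For Conclusion 1, take $w$ constant, $m=1$ or $m=n$, and the least $L$ that satisfies \eqref{eq:mem}.

For Conclusion 2, the first term of \eqref{eq:mem} is at most $L/2$ if $c$ is small. The second term is $O(\log^2(wd/\delta)+\log^2L)$, which is at most $L/2$ if the constant in the hypothesis is large.

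For Conclusion 3, place $n$ equally spaced points on a diameter of the unit ball. On this line, each function in $\mathcal N(d,w,L)$ agrees with a function in $\mathcal N(1,w,L)$. The latter network has $O(w^2L)$ parameters and $O(wL)$ neurons, and it shatters the $n$ points. Apply Lemma~\ref{lem:vc}. \qed

\subsection{Proof of Theorem~\ref{thm:app}}\label{app:app}

Constants in this proof may depend on $d$ and $\alpha$. For a small constant $c$, let $H$ be the largest integer with $n:=2^{dH}\le cN$. Then $H\ge1$ if $C$ is large, and $n\ge2^{-d}cN$. Put
\[
T=\lceil8n\ln(2n/\varepsilon)\rceil,\qquad d_0=d,\qquad\kappa(x)=2^Hx,\qquad b=H,\qquad\tau=\frac{\varepsilon}{4dT}.
\]
For $r=1,\dots,H$, tables $2r-1$ and $2r$ have size $2^{dr}$ and are addressed by the first $r$ bits of each coordinate. Their cells are the dyadic cubes of side $2^{-r}$.

The square-root terms of \eqref{eq:depth} form a geometric series with sum $O(\sqrt c\,L)$. The other terms sum to $O(\log^2w+\log^2L)$. Thus \eqref{eq:depth} holds when $c$ is small and $C$ is large.

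\paragraph{Amplitudes.}
Let $E_0=1$ and $a_0=0$. For $j\in\{2r-1,2r\}$, put
\[
a_j=\tfrac12E_{j-1},\qquad E_j=\tfrac12E_{j-1}+2\cdot2^{-\alpha r}.
\]
Since $\alpha\le1$, induction gives $E_{2r-1}\le8\cdot2^{-\alpha r}$ and $E_{2r}\le6\cdot2^{-\alpha r}$. In particular, $\sum_j|a_j|=O(1)$.

Apply Theorem~\ref{thm:sim} with $m=1$. The coefficient $-\partial_f\ell$ is exactly $\pm1$, and we take it as the signal. Note that $2\nu\le1/n\le2^{-\alpha H}$.

\paragraph{The sampling event.}
The set $[0,1]^d\setminus\mathcal X$ has measure at most $2d\tau$. All $T$ inputs are therefore admissible with probability at least $1-\varepsilon/2$.

The number of visits to a given cube of side $2^{-H}$ is binomial with mean $T/n$. By the Chernoff bound, it is below $T/(2n)$ with probability at most $e^{-T/(8n)}\le\varepsilon/(2n)$. Also, $T/(2n)\ge4\ln n\ge2H$. Hence, with probability at least $1-\varepsilon$, all inputs are admissible and each of these cubes is visited at least $2H$ times. This event does not depend on $g$.

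Each visit raises the level of the cube, unless the level is already $2H+1$. At time $T$, all cells have therefore been written.

\paragraph{The error.}
Let $F^{(j)}$ be the sum of the contributions of tables $1,\dots,j$ in the final state, with $F^{(0)}=0$. We show by induction that $|g-F^{(j)}|\le E_j$ on $\mathcal X$. This holds for $j=0$.

Let $j\in\{2r-1,2r\}$ and fix a cube of table $j$. The function $F^{(j-1)}$ is constant on this cube, and its value is the output of the cascade at the moment when the cell was written. Suppose that the cell was written by an input $x'$ with signal $+1$. Then $g(x')\ge F^{(j-1)}(x')-2\nu$. By the H\"older condition and the induction hypothesis,
\[
-2\cdot2^{-\alpha r}\le g-F^{(j-1)}\le E_{j-1}
\]
at all admissible points of the cube. Subtracting $a_j=E_{j-1}/2$ gives $|g-F^{(j)}|\le E_j$. The signal $-1$ is symmetric.

It follows that $|f_{\theta_T}-g|\le E_{2H}+2\nu\le7n^{-\alpha/d}$ on $\mathcal X$. The rest of $[0,1]^d$ has measure at most $2d\tau\le1/n$, and there $|f_{\theta_T}-g|\le4+\sum_j|a_j|=O(1)$. The $L^1$ error is therefore $O(n^{-\alpha/d})=O(N^{-\alpha/d})$. \qed

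\subsection{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

We may assume that $\lambda<\infty$. Each neuron has its own bias, so for almost every $\theta$ no pre-activation vanishes at any $x_i$. At such $\theta$ the chain rule gives the true gradient. The locally Lipschitz maps $\theta\mapsto f_\theta(x_i)$ are therefore $\sqrt\lambda$-Lipschitz on $\Theta$.

The final networks for two different labelings differ by at least $2$ at some input. The $2^n$ final parameter vectors are thus at mutual distances at least $2/\sqrt\lambda$. Each step has length at most $\eta\sqrt\lambda$, so these vectors lie within $\eta T\sqrt\lambda$ of $\theta_0$. The open balls of radius $1/\sqrt\lambda$ around them are disjoint and lie in a ball of radius $\eta T\sqrt\lambda+1/\sqrt\lambda$. Comparing volumes gives $2^n\le(1+\eta T\lambda)^p$. \qed

\end{document}
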